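# Which Language Model Posteriors Can Be Learned? Prompt and Label Complexity under Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal posterior sampling controls the hallucination rate of a language model by reweighting the model with a potential and mixing in an abstention of mass $\beta$. In its existing form, the potential is a threshold on one score, and the guarantee concerns risk alone. We show that thresholds can lose a factor of order $\log(1/\beta)$ in utility, and we give nearly matching bounds on the cost of learning the best potential instead.

Let $\mathcal F$ be any countable class of accept/reject tests. From i.i.d. prompts with possibly noisy labels, we must keep the expected risk at most $\alpha$ and come within $\varepsilon$ of the utility of the best feasible weighted ensemble of tests. The cost is governed by a combinatorial parameter $\mathfrak s$, the size of the largest star in $\mathcal F$ with $\lceil\log_2(1/\beta)\rceil$ layers. For fixed $\alpha$, it suffices to use $\widetilde O(\mathfrak s/\varepsilon^2)$ labeled prompts and $\widetilde O(\mathfrak s^2/\varepsilon^2)$ labels. If $\mathfrak s\le1/\beta$, every procedure needs $\widetilde\Omega(\mathfrak s/\varepsilon^2)$ labeled prompts and $\Omega(\mathfrak s^{2-\eta}/\varepsilon^2)$ labels in the worst case. These lower bounds hold for $\alpha\le1/4$ and any $\eta>0$, once $\mathfrak s$ and $1/\varepsilon$ are large enough. If $\mathfrak s>1/\beta$, the same bounds hold with $1/\beta$ in place of $\mathfrak s$, up to a factor of the VC dimension.

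Every class therefore falls into one of four regimes. In particular, the best of *all* monotone reweightings of a score can be learned from $\widetilde O(\log^2(1/\beta)/\varepsilon^2)$ labels, whereas ensembles of tests that require two scores to pass together need a number polynomial in $1/\beta$. Our bounds count annotation, not generation or computation.

## 1 Introduction

Conformal methods turn an unreliable factuality score into a bound on how often a language model (LM) makes false claims. One approach deletes low-scoring claims from a finished response (Mohri and Hashimoto, 2024; Cherian et al., 2024). Emmenegger et al. (2026) proposed changing the sampling distribution instead. They give abstention a prior mass $\beta$, multiply the prior by the potential $\mathbf 1\{S(y\mid x)\ge\tau\}$, and calibrate $\tau$. A rejection sampler for this posterior searches through as many as $1/\beta$ responses on average, so $1/\beta$ measures the width of the search.

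Their stated aim has two parts: to control risk, and to produce useful responses whenever the model is able to. Their theorems address the first part. The second depends on the potential, and a threshold can be a poor choice. Even when the scorer ranks the responses to every prompt perfectly, the best threshold may answer only a vanishing fraction of prompts correctly, while a graded reweighting of the same score succeeds with probability $1-\alpha$ (Proposition 2.1).

This suggests learning the potential itself, including its shape and the way it combines scorers. The family is then infinite-dimensional, and each member can concentrate on its own $\beta$-fraction of the model's output. Importance weighting from the prior would pay for the full width of the search in labels, which are the expensive resource. We therefore ask: *for which families of potentials can we find the **most useful** risk-controlling posterior, and how many **labels** does it take?*

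We answer this question for the weighted ensembles of an arbitrary class of tests. Writing $R$ for risk and $U$ for utility, we seek a sampler $Q$, computed from calibration data, such that

$$
\mathbb E[R(Q)]\le\alpha,\qquad \mathbb E[U(Q)]\ge \mathrm{OPT}-\varepsilon,\qquad \mathrm{OPT}=\sup\{U(\Phi):R(\Phi)\le\alpha\}. \tag{1}
$$

The supremum is over the whole family. Nothing is assumed about the model or about the accuracy of the tests.

### 1.1 Roadmap and Contributions

**Modeling.** Section 2 defines the problem and the *layered star number* $\mathfrak s$ of a class of tests. With $d$ the VC dimension, our bounds involve $C=\min\{\mathfrak s,1/\beta\}$ and $D=\min\{\mathfrak s,d/\beta\}$. Both equal $\mathfrak s$ when $\mathfrak s\le1/\beta$.

**Learning the potential.** Section 3 achieves (1) for i.i.d. data and fixed $\alpha$, using $\widetilde O(D/\varepsilon^2)$ prompts and $O(C)$ labels per prompt. One labeled data set evaluates every posterior in the family. The risk bound holds in finite samples and needs only exchangeability.

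**Lower bounds and classification.** Section 4 shows that order $C/(\varepsilon^2\log C)$ labeled prompts and $C^{2-\eta}/\varepsilon^2$ labels are necessary. This holds for $\alpha\le1/4$ when $C$ and $1/\varepsilon$ exceed a constant depending on $\alpha$ and $\eta$. It applies even to adaptive procedures that have unlimited unlabeled data and may return any sampler. For a fixed class of finite VC dimension, $C$ is bounded, of order $\log(1/\beta)$, or equal to $1/\beta$. For infinite VC dimension, no finite budget suffices.

## 2 Preliminaries and Modeling

### 2.1 The Posterior Family

An *example* consists of a prompt $x$, a loss $\ell(\cdot)$ and a utility $u(\cdot)$. Both functions map responses to $[0,1]$ and vanish on $\texttt{abstain}$. They may depend on reference material that the sampler cannot see, so they may be random given $x$. In the main special case, $\ell$ indicates a wrong answer and $u$ a correct one.

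The LM is a kernel $p(\cdot\mid x)$. Each prompt and response has a *feature* $\xi(x,y)\in\Xi$, such as a score, a vector of claim-level scores, or an embedding. Throughout, $\beta\in(0,1/8]$. A potential $\Phi:\Xi\to[0,1]$ defines the posterior

$$
p^\Phi(dy\mid x)=\frac{(1-\beta)\,\Phi(\xi(x,y))\,p(dy\mid x)}{Z^\Phi(x)},\qquad p^\Phi(\texttt{abstain}\mid x)=\frac{\beta}{Z^\Phi(x)},
$$

where $Z^\Phi(x)=\beta+(1-\beta)\,\mathbb E_{y\sim p(\cdot\mid x)}[\Phi(\xi(x,y))]$. To sample from it exactly, repeat the following until it stops: abstain with probability $\beta$, and otherwise draw $y$ and accept it with probability $\Phi(\xi(x,y))$.

For any sampler $Q(\cdot\mid x)$, let $R(Q)$ and $U(Q)$ be its expected loss and utility on a fresh example. We write $R(\Phi)$ and $U(\Phi)$ when $Q=p^\Phi$.

### 2.2 From Tests to Potentials

Let $\mathcal F$ be a countable class of *tests* $f:\Xi\to\{0,1\}$, not all identically zero. Our potentials are its finite weighted ensembles,

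$$
\mathcal P=\Big\{\textstyle\sum_f w_f f:\ w_f\ge0,\ \sum_f w_f\le1\Big\},
$$

and $\mathrm{OPT}$ in (1) is taken over $\mathcal P$. Closing $\mathcal P$ under pointwise limits does not change $\mathrm{OPT}$. This follows from dominated convergence, because $R(\Phi)\le\alpha$ implies $R(c\Phi)<\alpha$ for every $c<1$.

If $\mathcal F$ consists of the rational thresholds on a score $S\in[0,1]$, this closure contains every non-decreasing function of $S$ with values in $[0,1]$. It includes the hard thresholds of Emmenegger et al. (2026) and the exponential tilts $e^{\lambda(S-1)}$, $\lambda\ge0$, of KL-regularized alignment. The enlargement matters.

**Proposition 2.1 (Thresholds can miss almost all the utility).** *Let $\alpha\le1/2$, and suppose $T=\lfloor\log(1/\beta)/(2\log(2/\alpha))\rfloor\ge1$. There are a prompt distribution, an LM and a score with the following properties, where $\ell$ and $u$ indicate wrong and correct answers.*

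1. *On every prompt, the correct response scores above all wrong ones.*
2. *Some non-decreasing potential has $R\le\alpha$ and $U\ge1-\alpha$.*
3. *Every threshold posterior, with any abstention mass, has $U\le2/T$.*

The proof is in Appendix A.

### 2.3 Calibration Procedures and Their Cost

An *instance* specifies the law of the examples, the LM and the feature map. A *procedure* sees the prompts of an unlimited i.i.d. sequence of examples, and may generate responses and compute features for free. It may adaptively request *labels*, each of which reveals $(\ell(y),u(y))$ for one example and one response. It halts almost surely and returns a sampler $Q$, which need not be a posterior.

A procedure is *$(\alpha,\varepsilon)$-optimal* if it satisfies (1) on every instance. Among such procedures, let $L^\star$ be the infimum of the worst-case expected number of labels. Define $n^\star$ in the same way for the number of *labeled prompts*, that is, examples that receive at least one label.

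### 2.4 The Layered Star Number

**Definition 2.2.** A *star with $k$ layers* is a finite family of triples $(f_a,\xi_a,\lambda_a)\in\mathcal F\times\Xi\times[k]$ such that

$$
f_a(\xi_a)=1\ \text{ for all }a,\qquad f_b(\xi_a)=0\ \text{ whenever }b\ne a\text{ and }\lambda_b\ge\lambda_a .
$$

Let $\mathfrak s_k$ be the supremum of the sizes of such families, and let $\mathfrak s_\infty=\sup_k\mathfrak s_k$.

Thus each test accepts its own feature and rejects all the others in its layer or below. The extremes $\mathfrak s_1$ and $\mathfrak s_\infty$ are the star number and the combinatorial eluder dimension, both centered at the zero function (Hanneke and Yang, 2015; Li et al., 2022). Let $d=\max\{1,\mathrm{VC}(\mathcal F)\}$. Then

$$
d\le\mathfrak s_1\le \mathfrak s_k,\qquad \min\{k,\mathfrak s_\infty\}\le\mathfrak s_k\le k\,\mathfrak s_1. \tag{2}
$$

Indeed, a shattered set gives a one-layer star, and so does each layer of a layered star. Also, any $k$ triples of a layered star can be sorted by layer and then placed in $k$ separate layers.

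For the rest of the paper, set

$$
K=\lceil\log_2(1/\beta)\rceil,\qquad \mathfrak s=\mathfrak s_K,\qquad C=\min\{\mathfrak s,1/\beta\},\qquad D=\min\{\mathfrak s,d/\beta\}.
$$

The notation $\widetilde O,\widetilde\Omega$ hides powers of $\log(DK/(\alpha\varepsilon))$. For thresholds on one score, $\mathfrak s=K$, so the hidden factors depend on $\beta$ only through $\log\log(1/\beta)$.

## 3 Methodology: Learning the Potential $\Phi$

The layered star number enters twice. It bounds the number of responses per prompt that need a label, and it bounds the number of potentials that can be told apart. We establish both facts and then combine them.

**Which responses to label.** Given particles $y_1,\dots,y_M$ for one prompt, with features $\xi_1,\dots,\xi_M$, define the empirical posterior and the *sensitivities* $\sigma_j$ by

$$
\hat Z^\Phi=\beta+\frac{1-\beta}{M}\sum_{j}\Phi(\xi_j),\qquad \hat p^\Phi(j)=\frac{(1-\beta)\Phi(\xi_j)}{M\hat Z^\Phi},\qquad \sigma_j=\max_{f\in\mathcal F}\hat p^f(j).
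$$

Computing them requires no labels.

**Lemma 3.1 (Total sensitivity).** *For any particles, $\hat p^\Phi(j)\le\sigma_j$ for all $\Phi\in\mathcal P$ and all $j$, and $\sum_j\sigma_j\le3C$.*

**How many potentials can be told apart.** An additive approximation of $\Phi$ is inadequate, because normalization can magnify the error by $1/\beta$. We need a relative approximation at all scales down to $\beta$.

**Lemma 3.2 (Relative covering).** *Let $\Xi_0$ be a set of at most $N$ features, where $N\ge2$, and let $\delta\in(0,1]$. Then $\mathcal P$ can be partitioned into at most $\exp(cD\log^2(NK)/\delta^2)$ cells, with $c$ universal, such that any $\Phi,\Phi'$ in the same cell satisfy*

$$
|\Phi(\xi)-\Phi'(\xi)|\le\delta\big(\beta+\min\{\Phi(\xi),\Phi'(\xi)\}\big)\qquad\text{for all }\xi\in\Xi_0. \tag{3}
$$

To prove this, we draw tests from the ensemble and record the unions of the first $1,2,4,\dots$ of them. The stage at which a feature is first accepted reveals the scale of $\Phi$ there. These nested unions form a class of VC dimension at most $\mathfrak s$.

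**Evaluating all posteriors at once.** Fix $n\ge3$, and put $M=\lceil n/\beta\rceil$, $m=\lceil6C\rceil$ and $B=\log n$. For one prompt, define

$$
\pi_j=\frac{\sigma_j}{6C}+\frac1M\Big(1-\sum_i\frac{\sigma_i}{6C}\Big),\qquad \omega_j=\frac{1-\beta}{M\pi_j}.
$$

By Lemma 3.1, $\pi$ is a probability vector and

$$
\omega_j\le2,\qquad \frac{\omega_j\Phi(\xi_j)}{\hat Z^\Phi}=\frac{\hat p^\Phi(j)}{\pi_j}\le m\quad\text{for all }\Phi\in\mathcal P. \tag{4}
$$

Draw indices $J_1,\dots,J_m$ and $J'_1,\dots,J'_{mn}$ independently from $\pi$, and label only the first group. Set

$$
\tilde A^\Phi=\frac1m\sum_{t=1}^m\omega_{J_t}\Phi(\xi_{J_t})\,\ell(y_{J_t}),\qquad
\tilde Z^\Phi=\beta+\frac1{mn}\sum_{t=1}^{mn}\omega_{J'_t}\Phi(\xi_{J'_t}),\qquad
H(\Phi)=\min\Big\{B,\frac{\tilde A^\Phi}{\tilde Z^\Phi}\Big\}. \tag{5}
$$

We subsample the normalizer so that $H$ depends on $\Phi$ at only $m(n+1)$ features. This keeps $\log(1/\beta)$ out of the logarithm in Lemma 3.2.

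> **Algorithm 1: Learning a Risk-Controlling Posterior**
>
> **Require:** prompts $x_1,\dots,x_{2n}$; tests $\mathcal F$; abstention mass $\beta$; level $\alpha$.
>
> 1. For each $i\le n$, draw $M$ particles from $p(\cdot\mid x_i)$ and form $H_i$ by (5).
> 2. Let $\hat R=\frac1n\sum_{i\le n}H_i$. Define $\hat U$ in the same way, with $u$ in place of $\ell$.
> 3. Choose $\hat\Phi\in\mathcal P$ that maximizes $\hat U(\Phi)-(\hat R(\Phi)-\alpha)_+/\alpha$ to within $1/n$.
> 4. For each $i>n$, draw one response from $p^{\hat\Phi}(\cdot\mid x_i)$ and record its loss $\ell_i$.
> 5. Let $\bar R=(1+\sum_{i>n}\ell_i)/(n+1)$ and $\rho=\min\{1,\alpha/\bar R\}$.
> 6. **Return** the sampler $Q$ that draws from $p^{\hat\Phi}$ with probability $\rho$ and abstains otherwise.

**Theorem 3.3 (Risk control and near-optimal utility).** *Let $\alpha\in(0,1)$, suppose $d<\infty$, and put $\Delta=\log^3(nCK)\sqrt{D/n}$. Algorithm 1 uses $2n$ prompts and at most $8Cn$ labels.*

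*(a) If the calibration and test examples are exchangeable, the expected test loss is at most $\alpha$.*

*(b) If they are i.i.d., then for a universal constant $c$,*

$$
\mathbb E\sup_{\Phi\in\mathcal P}\big(|\hat R(\Phi)-R(\Phi)|+|\hat U(\Phi)-U(\Phi)|\big)\le c\Delta,\qquad \mathbb E[U(Q)]\ge\mathrm{OPT}-\frac{c\Delta}{\alpha}.
$$

*Consequently $n^\star=\widetilde O\big(D/(\alpha\varepsilon)^2\big)$ and $L^\star=\widetilde O\big(CD/(\alpha\varepsilon)^2\big)$.*

The proofs of the two lemmas and the theorem are in Appendix B.

## 4 Lower Bounds and the Four Regimes

Algorithm 1 chooses the labels in Step 1 without looking at any earlier label. One might hope that an adaptive procedure could first find the promising responses and then fit the potential, at a cost of $C+D$ in place of $CD$. The next theorem rules this out.

**Theorem 4.1 (Lower bounds for every class).** *For each $\alpha\in(0,1/4]$ and $\eta\in(0,1)$ there is $c=c(\alpha,\eta)>0$ with the following property. For every $\mathcal F$ and $\beta$ with $C\ge1/c$, and every $\varepsilon\le c$,*

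$$
n^\star\ge\frac{c\,C}{\varepsilon^2\log C},\qquad L^\star\ge\frac{c\,C^{2-\eta}}{\varepsilon^2}.
$$

*If $d=\infty$ and $\varepsilon\le c$, then $n^\star=L^\star=\infty$ for every $\beta\le1/8$. These bounds hold even when the LM and the prompt distribution are known, and $\ell$ and $u$ are noisy indicators of wrong and correct answers.*

The proof, in Appendix C, divides a layered star into two parts. With the first, a potential selects one of about $C$ kinds of response. With the second, it uses about $C$ hidden bits to decide on which prompts that response is favored. For one kind of response, the errors follow a pattern that the hidden bits can exploit. For all other kinds they are unstructured. The two cases look the same until about $C^{1-\eta}/\varepsilon^2$ labels have been spent on a given kind, so the costs multiply.

**Corollary 4.2 (Four regimes).** *Fix $\alpha\le1/4$, $\eta\in(0,1)$ and $\varepsilon\le c(\alpha,\eta)$. Every class $\mathcal F$ belongs to exactly one row of the following table, which describes its cost as $\beta\to0$.*

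| Condition on $\mathcal F$ | $\varepsilon^2n^\star$ | $\varepsilon^2L^\star$ |
|---|---|---|
| $\mathfrak s_\infty<\infty$ | $1$ | $1$ |
| $\mathfrak s_1<\infty=\mathfrak s_\infty$ | $\log(1/\beta)$ | $\log^2(1/\beta)$ |
| $d<\infty=\mathfrak s_1$ | $1/\beta$ | $1/\beta^2$ |
| $d=\infty$ | $\infty$ | $\infty$ |

*The finite entries are upper bounds in the sense of $\widetilde O$, with constants depending on $\mathcal F$ and $\alpha$. In the second and third rows they are also lower bounds, up to constants and a factor $\log C$ for prompts or $C^\eta$ for labels.*

*Proof.* The rows are exhaustive and disjoint by (2). In the first row, $C,D\le\mathfrak s_\infty$. In the second, $K\le\mathfrak s\le K\mathfrak s_1$, so $C=D=\mathfrak s$ for small $\beta$. In the third, $C=1/\beta$ and $D=d/\beta$. Now apply Theorems 3.3 and 4.1. ∎

**One score.** Two thresholds on the same score are nested, so they cannot share a layer. Hence $\mathfrak s_k=k$. For fixed $\alpha$, the best monotone potential can be learned from $\widetilde O(\log^2(1/\beta)/\varepsilon^2)$ labels. This applies in particular to the product of claim scores used by Emmenegger et al. (2026).

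**Several scores, tested separately.** For the tests $\mathbf 1\{S_i\ge\tau\}$ with $i\in[q]$, each layer holds at most one test per score. Features with a single nonzero coordinate attain this bound, so $\mathfrak s_k=qk$. The best additive potential $\sum_i\varphi_i(S_i)$, with nonnegative non-decreasing $\varphi_i$ and $\sum_i\varphi_i(1)\le1$, can be learned from $\widetilde O(q^2\log^2(1/\beta)/\varepsilon^2)$ labels.

**Two scores, tested jointly.** The tests $\mathbf 1\{S_1\ge\tau_1,\ S_2\ge\tau_2\}$ have $d=2$. The features $(\tau,1-\tau)$ form arbitrarily large one-layer stars, so this class is in the third row. Allowing tests that require two scorers to agree therefore changes the label cost from polylogarithmic to polynomial in the search width.

## 5 Related Work

**Calibrating samplers.** Our posterior, including its abstention mass, is that of Emmenegger et al. (2026). For one threshold, they prove finite-sample risk control of the empirical posterior and asymptotic control of the population posterior. Prinster et al. (2026) calibrate a likelihood-ratio bound between two policies, and Hegazy et al. (2026) calibrate stopping in generator–verifier loops. Angelopoulos (2026) and Aldirawi et al. (2026) treat non-monotone losses through stability and finite grids, respectively. Our subject is the annotation needed to compete with a whole family of potentials. Steps 4–6 of Algorithm 1 are an instance of monotone conformal risk control (Angelopoulos et al., 2024).

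**Label costs of test-time search.** The closest quantitative result is due to Sarkar and Baichoo (2026). To certify the best-of-$k$ curve for all $k\le N$ on fresh prompts, they show that order $\log\log N/\varepsilon^2$ prompts and $\log N\log\log N/\varepsilon^2$ labels are necessary and sufficient. Their audit labels only score records, and the leaders in our proof of Lemma 3.1 generalize those records. Their family has one parameter, while ours are infinite-dimensional and built from arbitrary tests. Dughmi et al. (2026) use the centered star number to characterize a different cost, that of finding one verified response at test time.

**Combinatorial dimensions and sampling.** The eluder dimension originates with Russo and Van Roy (2013). Sampling by sensitivity is due to Langberg and Schulman (2010), and total sensitivity corresponds to coverability in reinforcement learning (Xie et al., 2023). The one-layer case of our VC bound for nested unions is known (Hanneke, 2024), and Brakensiek and Guruswami (2025) use it for sparsification. Lemma 3.2 combines the layered version with Maurey's sampling argument (Pisier, 1981) and with geometric scales as in probabilistic counting (Flajolet and Martin, 1985).

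**Lower bounds.** A cost of the form "number of actions times complexity of the policy class" is familiar from bandits with expert advice (Auer et al., 2002). Theorem 4.1 shows that such a product is nearly unavoidable for every class of tests with large $C$. It uses locally independent parity constraints, as in Bogdanov et al. (2002). Bounding a noisy experiment through complex analysis is in the spirit of Moitra and Saks (2013).

## 6 Discussion: Limitations & Future Directions

**Computation.** Step 3 of Algorithm 1 is a non-convex optimization, and we give no efficient algorithm for it. Any optimizer preserves the risk guarantee, and its suboptimality adds to the loss in utility. Generation remains costly: Step 1 draws $\lceil n/\beta\rceil$ particles per prompt, and deployment can take $1/\beta$ draws on average.

**Remaining gaps.** The label lower bound approaches exponent two only as $\varepsilon$ becomes small, and we do not know the exponent at a fixed $\varepsilon$. When $\mathfrak s>1/\beta$, the upper and lower bounds differ by a further factor of at most $d$. We have not optimized the dependence on $\alpha$ or the logarithms.

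**Scope.** The guarantees are marginal over prompts, and the lower bounds concern worst-case instances. Scorers that largely agree may be much cheaper to combine than the third row of Corollary 4.2 suggests. The sensitivities can be computed without labels, which offers a way to examine this on real models.

## A Proof of Proposition 2.1

Put $\kappa=2/\alpha\ge4$, so that $\kappa^{-2T}\ge\beta$. Let $x$ be uniform on $[T]$. On prompt $x$, the LM outputs $a\in[x]$ with probability $c_x\kappa^{1-a}$, where the normalizing factor satisfies $c_x\ge3/4$. Response $a$ has score $a/T$ and is correct exactly when $a=x$. This gives property 1.

Take $\Phi(a/T)=\kappa^{2(a-T)}$. The unnormalized posterior weight of $a$ is $(1-\beta)c_x\kappa^{1+a-2T}$, which is at least $\kappa^2\beta/2$. Relative to the correct response, the wrong ones together weigh at most $1/(\kappa-1)$, and abstention weighs at most $2/\kappa^2$. These add up to at most $2/\kappa=\alpha$, which gives property 2.

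Finally, consider a threshold whose smallest accepted response is $a_0$. It is never correct when $x<a_0$. When $x\ge a_0$, it is correct with probability at most $\kappa^{a_0-x}$, even conditionally on answering. Averaging over $x$ gives $U\le2/T$. ∎

## B Deferred Proofs from Section 3

In this appendix, $c$ denotes a universal constant that may change from line to line.

### B.1 Proof of Lemma 3.1

For $\Phi=\sum_fw_ff$ we have

$$
\frac{(1-\beta)\Phi(\xi_j)}M=\sum_fw_f\,\hat p^f(j)\hat Z^f\le\sigma_j\sum_fw_f\hat Z^f\le\sigma_j\hat Z^\Phi,
$$

where the last step uses $\sum_fw_f\le1$. This is the first claim. Since $\sigma_j\le1/(\beta M)$, it remains to prove $\sum_j\sigma_j\le3\mathfrak s$.

*Step 1: Reduce to leaders.* Draw $I_1,I_2,\dots$ i.i.d. uniformly from $[M]$. Independently draw an integer $G\ge0$ with $\mathbb P(G\ge t)=(1-\beta)^t$. Call position $t$ a *leader* if some test accepts $\xi_{I_t}$ and rejects $\xi_{I_1},\dots,\xi_{I_{t-1}}$. Let $a_t$ be the probability of this event. By exchangeability, $a_t$ is non-increasing.

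Fix $f$ and let $z=\frac1M\sum_if(\xi_i)$. The probability that the first position accepted by $f$ is at most $G$ and holds index $j$ equals

$$
\sum_{t\ge1}(1-\beta)^t(1-z)^{t-1}\frac{f(\xi_j)}M=\hat p^f(j).
$$

That position is a leader. So $\sigma_j$ is at most the expected number of leaders $t\le G$ with $I_t=j$. Summing over $j$ gives

$$
\sum_j\sigma_j\le\sum_{t\ge1}(1-\beta)^ta_t\le\sum_{t=1}^{2^K}a_t\le1+\sum_{k=1}^K2^ka_{2^k}. \tag{6}
$$

The middle inequality holds because $a_t$ is non-increasing and the coefficients lie in $[0,1]$ with sum at most $2^K$.

*Step 2: Find a layered star.* For $k\in[K]$, call $t\in(2^{k-1},2^k]$ *isolated* if some test accepts position $t$ and rejects every other position in $[2^k]$. By exchangeability, this has probability $a_{2^k}$. Assign such a position to layer $k$. The isolated positions, with their tests, form a star with $K$ layers. Taking expectations gives $\sum_{k\le K}2^{k-1}a_{2^k}\le\mathfrak s$. By (6), $\sum_j\sigma_j\le1+2\mathfrak s\le3\mathfrak s$. ∎

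### B.2 Proof of Lemma 3.2

We use the Sauer–Shelah lemma: a class of VC dimension $v$ has at most $(N+1)^v$ restrictions to $N$ points.

*Step 1: Count nested unions.* For a sequence $g_1,\dots,g_{2^{K-1}}$ in $\mathcal F\cup\{0\}$, define its *pattern* as

$$
\{(\xi,k)\in\Xi_0\times[K]:\ g_i(\xi)=1\text{ for some }i\le2^{k-1}\}.
$$

Suppose the patterns shatter a set $\{(\xi_a,k_a)\}_a$. For each $b$, some pattern meets this set in $(\xi_b,k_b)$ alone. Among the first $2^{k_b-1}$ tests of its sequence, choose one, $f_b$, that accepts $\xi_b$. Then $f_b(\xi_a)=0$ whenever $a\ne b$ and $k_a\ge k_b$. Hence the triples $(f_a,\xi_a,K+1-k_a)$ form a star with $K$ layers.

The patterns therefore have VC dimension at most $\mathfrak s$, and there are at most $(NK+1)^{\mathfrak s}$ of them. Counting the tests one at a time and using $2^{K-1}\le1/\beta$ gives the second bound $(N+2)^{d/\beta}$. So there are at most $\exp(2D\log(NK))$ patterns.

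*Step 2: Encode a potential.* Given $\Phi=\sum_fw_ff$, draw the $g_i$ independently, equal to $f$ with probability $w_f$ and to $0$ otherwise. The resulting pattern contains $(\xi,k)$ with probability $1-(1-\Phi(\xi))^{2^{k-1}}$.

By Hoeffding's inequality and a union bound, there is a list of $\lceil512\log(4NK)/\delta^2\rceil$ patterns whose empirical frequencies are within $\delta/32$ of all these probabilities. Assign one such list to each $\Phi$, and group the potentials by their lists. Step 1 gives the claimed bound on the number of cells.

*Step 3: Decode.* Let $a\le a'$ be the values at some $\xi\in\Xi_0$ of two potentials in one cell. Then

$$
(1-a)^t-(1-a')^t\le\delta/16\qquad\text{for }t\in\{1,2,4,\dots,2^{K-1}\}.
$$

Take the largest such $t$ with $ta\le1/2$, or $t=1$ if there is none. Either $t=2^{K-1}\ge1/(2\beta)$ or $2ta>1/2$. In both cases $1/t\le4(a+\beta)$.

It now suffices to show $t(a'-a)\le\delta/4$. This is immediate if $t=1$. Otherwise $(1-a)^t\ge1/2$ and $1-a'\le(1-a)e^{-(a'-a)}$. These give $1-e^{-t(a'-a)}\le\delta/8$, and hence $t(a'-a)\le\delta/4$. ∎

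### B.3 Proof of Theorem 3.3

We first bound the bias of the estimator.

**Lemma B.1.** *For every $\Phi\in\mathcal P$, $\ |\mathbb E[H(\Phi)]-R(\Phi)|\le9B/\sqrt n$.*

*Proof.* Fix the example and drop the superscript $\Phi$. Let

$$
A=(1-\beta)\,\mathbb E_{y\sim p(\cdot\mid x)}[\Phi(\xi(x,y))\ell(y)],\qquad \hat A=\frac{1-\beta}M\sum_j\Phi(\xi_j)\ell(y_j).
$$

The posterior risk of this example is $A/Z$. Both $\hat A$ and $\hat Z$ are unbiased, with variance at most $Z/M$. Since $\hat A\le\hat Z$ and $Z\ge\beta$,

$$
\mathbb E\Big|\frac{\hat A}{\hat Z}-\frac AZ\Big|\le\frac{\mathbb E|\hat A-A|+\mathbb E|\hat Z-Z|}{Z}\le\frac2{\sqrt{MZ}}\le\frac2{\sqrt n}.
$$

Now also fix the particles, and put $X=\tilde A/\hat Z$ and $W=\tilde Z/\hat Z$. By (4), $X$ is a sum of independent $[0,1]$ variables with $\mathbb EX=\hat A/\hat Z\le1$. Thus $\mathbb Ee^X\le e^{e-1}\le6$, and $\mathbb E(X-B)_+\le6e^{-B}=6/n$.

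Again by (4), $W$ has mean $1$ and variance at most $m/(mn)=1/n$. Checking the cases $W\ge1$ and $W<1$ separately gives

$$
|\min\{B,X/W\}-\min\{B,X\}|\le B|W-1|.
$$

Since $H=\min\{B,X/W\}$, the total bias is at most $2/\sqrt n+6/n+B/\sqrt n\le9B/\sqrt n$. ∎

#### Main Proof of Theorem 3.3

The algorithm requests at most $n(m+1)\le8Cn$ labels.

*Step 1: Validity.* Condition on the first $n$ examples and on the randomness in Steps 1–3 of the algorithm. Let $\ell_{\rm test}$ be the loss of a draw from $p^{\hat\Phi}$ on the test example. Then $\ell_{n+1},\dots,\ell_{2n},\ell_{\rm test}$ are exchangeable. With the convention $0/0=0$,

$$
\mathbb E[\rho\,\ell_{\rm test}]\le\alpha\,\mathbb E\Big[\frac{(n+1)\ell_{\rm test}}{\ell_{\rm test}+\sum_{i>n}\ell_i}\Big]\le\alpha .
$$

This proves (a).

*Step 2: Stability of the estimator.* Let $\Xi_0$ contain the features that appear in (5) for the first $n$ prompts. There are at most $N=nm(n+1)$ of them. If $\Phi$ and $\Phi'$ satisfy (3), then $\omega_j\le2$ gives, on each prompt,

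$$
\tilde A^{\Phi'}\le(1+\delta)\tilde A^\Phi+2\delta\beta,\qquad \tilde Z^\Phi\le(1+2\delta)\tilde Z^{\Phi'}.
$$

Hence $\tilde A^{\Phi'}/\tilde Z^{\Phi'}\le(1+5\delta)\tilde A^\Phi/\tilde Z^\Phi+2\delta$. By symmetry, $|H_i(\Phi)-H_i(\Phi')|\le7B\delta$.

Let $\mathcal N(s)$ be the covering number of $\{(H_i(\Phi))_{i\le n}:\Phi\in\mathcal P\}$ at radius $s\le B$ in the maximum norm. Lemma 3.2 gives

$$
\log\mathcal N(s)\le cDB^2\log^2(nCK)/s^2.
$$

*Step 3: Uniform convergence.* The $H_i$ are i.i.d. random functions with values in $[0,B]$. They are continuous in the weights, so suprema may be restricted to the countably many ensembles with rational weights. Symmetrization and Dudley's entropy bound (Wainwright, 2019, Chapters 4–5) give, for every $s_0\in(0,B]$,

$$
\mathbb E\sup_\Phi|\hat R(\Phi)-\mathbb EH(\Phi)|\le c\,\mathbb E\Big[s_0+\frac1{\sqrt n}\int_{s_0}^B\sqrt{1+\log\mathcal N(s)}\,ds\Big].
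$$

With $s_0=B/n$, the right side is at most $c\Delta$. Adding the bias from Lemma B.1, and repeating the argument for $u$, proves the first bound in (b).

*Step 4: Utility.* Let $\Psi(\Phi)=U(\Phi)-(R(\Phi)-\alpha)_+/\alpha$. Then $\sup_\Phi\Psi(\Phi)\ge\mathrm{OPT}$. By uniform convergence and the choice of $\hat\Phi$,

$$
\mathbb E\Psi(\hat\Phi)\ge\mathrm{OPT}-c\Delta/\alpha .
$$

Moreover, $U(Q)=\rho\,U(\hat\Phi)\ge U(\hat\Phi)-(\bar R-\alpha)_+/\alpha$. Given $\hat\Phi$, the losses $\ell_i$ are i.i.d. with mean $R(\hat\Phi)$, so

$$
\mathbb E[(\bar R-\alpha)_+\mid\hat\Phi]\le(R(\hat\Phi)-\alpha)_++2/\sqrt n .
$$

Therefore $\mathbb E[U(Q)]\ge\mathbb E\Psi(\hat\Phi)-2/(\alpha\sqrt n)$, which completes (b). Solving $c\Delta/\alpha\le\varepsilon$ for $n$, and using $C\le D$, gives the bounds on $n^\star$ and $L^\star$. ∎

## C Deferred Proofs from Section 4

We build the hard instances, prove three facts about them, and then give the main argument.

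### C.1 The Hard Instances

Fix positive integers $r,N,A$. The responses are a *filler*, $A$ *arms* indexed by $j\in[A]$, and *switches* $(i,v,s)\in[r]\times[N]\times\{\pm1\}$. Each response $y$ has a feature $\xi_y$ that does not depend on the prompt.

A prompt is a pair $x=(e,z)\in[N]^r\times\{\pm1\}^r$. It *offers* all the arms and the $r$ switches $(i,e_i,z_i)$. The LM gives each offered response $y$ a fixed mass $\mu_y$, and gives the remaining mass to the filler.

For $\theta\in\{\pm1\}^{[r]\times[N]}$ and $j\in[A]$, call arm $j$ and the switches $(i,v,\theta_{i,v})$ *active*. We say that $\mathcal F$ has an *$(r,N,A,\zeta)$-switchboard* if the features, the masses and a number $h\ge4\beta$ can be chosen with the following property. For every $(\theta,j)$ there is $\Phi_{\theta,j}\in\mathcal P$ such that, on every prompt $x$,

$$
p(y\mid x)\,\Phi_{\theta,j}(\xi_y)=h\big(\mathbf 1\{y\text{ is offered and active}\}+\zeta_{x,y}\big),\qquad \zeta_{x,y}\ge0,\quad\sum_y\zeta_{x,y}\le\zeta . \tag{7}
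$$

**Lemma C.1.** *(a) Fix $r$ and $\zeta>0$. If $C$ is large enough in terms of $r$ and $\zeta$, then $\mathcal F$ has an $(r,N,A,\zeta)$-switchboard for $N=\lfloor C/(100r\log_2C)\rfloor$ and every $A\le N$.*

*(b) If $d=\infty$, then $\mathcal F$ has a $(1,N,1,0)$-switchboard for every $N$.*

*Proof.* (a) Take a star with $K$ layers and size $\lfloor C\rfloor$. Put $k=\max\{1,\lfloor K/(8\log_2C)\rfloor\}$, so that $k/K\ge1/(16\log_2C)$. Keep the $k$ largest layers and renumber them $1,\dots,k$ in order. For large $C$, the number of remaining triples is at least

$$
\frac{\lfloor C\rfloor}{16\log_2C}\ge4rN\ge1+A+2rN .
$$

Assign distinct triples $(f_y,\xi_y,\lambda_y)$ to the responses, giving the filler one with the lowest layer. The tests of all other responses then reject the filler.

Let $\kappa=C^4$, and define

$$
\mu_y=\frac{\kappa^{1-\lambda_y}}{2N}\ \text{ for arms},\qquad \mu_y=\frac{\kappa^{1-\lambda_y}}{2r}\ \text{ for switches},\qquad h=\frac{\kappa^{1-k}}{4r^2N},\qquad \Phi_{\theta,j}=\sum_{y\text{ active}}\frac h{\mu_y}f_y .
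$$

The offered masses add up to at most $1$. Each of the $rN$ active switches has weight at most $1/(2rN)$, and the active arm has weight at most $1/2$. Hence $\Phi_{\theta,j}\in\mathcal P$.

The terms $f_y(\xi_y)=1$ give the indicator in (7). For $y'\ne y$, the test $f_{y'}$ accepts $\xi_y$ only if $\lambda_{y'}<\lambda_y$. In that case it contributes at most $\mu_y/\mu_{y'}\le C/\kappa$ to $\zeta_{x,y}$. There are at most $C^2$ such pairs, so $\sum_y\zeta_{x,y}\le1/C\le\zeta$.

Finally, for large $C$ we have $4/h=16r^2NC^{4(k-1)}\le C^{4k-3}$. If $k=1$, this is at most $C\le1/\beta$. If $k\ge2$, it is at most $2^{K/2}\le1/\beta$. Thus $h\ge4\beta$.

(b) Take the features from a shattered set, and let $\Phi_{\theta,1}$ be a test that accepts exactly the active responses. Give the arm and each switch mass $1/2$, and put $h=1/2\ge4\beta$. ∎

Given a switchboard, fix a set $E\subseteq[N]^r$ and a bias $\gamma\in(0,1/4]$. Each sign matrix $b\in\{\pm1\}^{E\times[A]}$ defines an instance as follows. The prompt is uniform on $E\times\{\pm1\}^r$. Given the prompt, each example carries independent signs $V(y)\in\{\pm1\}$, with $u=(1+V)/2$ and $\ell=(1-V)/2$. The sign of arm $j$ has mean $\gamma\,b_{e,j}\prod_iz_i$, and all other signs have mean zero. Only the labels depend on $b$.

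For every sampler $Q$,

$$
U(Q)-R(Q)=\gamma\,\Gamma_b(Q),\qquad \Gamma_b(Q)=\mathbb E_{(e,z)}\sum_{j}Q(j\mid e,z)\,b_{e,j}\prod_iz_i\ \in[-1,1]. \tag{8}
$$

We say that $b$ is *planted at $j$* if, for some $\theta$, we have $b_{e,j}=\prod_i(-\theta_{i,e_i})$ for all $e\in E$. Define

$$
g=g(r,\alpha)=\frac{2^{-r}}8\int_0^1s^{(r+2)/\alpha}(1-s)^r\,ds\ \in(0,1).
$$

### C.2 Auxiliary Results

**Lemma C.2 (A planted matrix must be exploited).** *Let $\alpha\le1/4$, $\zeta\le g$ and $\varepsilon=g\gamma$. For every planted $b$, every $(\alpha,\varepsilon)$-optimal procedure satisfies $\mathbb E\,\Gamma_b(Q)\ge5g$.*

*Proof.* Let $(\theta,j)$ witness the planting, and consider $a\Phi_{\theta,j}$ for $a\in(0,1]$. Divide all posterior weights by $(1-\beta)ah$. The responses then have the weights in the bracket of (7), and abstention has weight $\nu=\beta/((1-\beta)ah)$.

At $a=1$ we have $\nu\le1/2$, so the posterior answers with probability at least $2/3$. Every response is wrong with probability at least $3/8$, so the risk is at least $1/4\ge\alpha$. The risk is continuous in $a$ and tends to $0$ as $a\to0$. Choose $a$ at which it equals $\alpha$. The probability of answering is at most $(r+2)/\nu$, and therefore $\nu\le(r+2)/\alpha$.

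Let $Y\sim\mathrm{Bin}(r,1/2)$ count the offered switches that are active. Then $b_{e,j}\prod_iz_i=(-1)^Y$. If all $\zeta_{x,y}$ were zero, the posterior would have

$$
\Gamma_b=\mathbb E\frac{(-1)^Y}{\nu+1+Y}=\int_0^1s^\nu\,\mathbb E(-s)^Y\,ds=2^{-r}\int_0^1s^\nu(1-s)^r\,ds\ge8g .
$$

The total weight is at least $1$, so the terms $\zeta_{x,y}$ change the posterior by at most $2\zeta\le2g$ in $\ell_1$ norm. Hence $\mathrm{OPT}\ge\alpha+6g\gamma$. Combining (1) and (8) gives $\gamma\,\mathbb E\Gamma_b(Q)\ge6g\gamma-\varepsilon=5g\gamma$. ∎

Write $\mathbb E_0$ and $\mathbb P_0$ for the experiment in which $b$ is uniform. Let $L_j$ be the number of examples on which arm $j$ is labeled, and let $L=\sum_jL_j$. We may assume that no label is requested twice.

**Lemma C.3 (A uniform matrix is costly to exploit).** *Every procedure satisfies $\mathbb E_0\Gamma_b(Q)\le\gamma\sqrt{\mathbb E_0L/|E|}$.*

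*Proof.* Given everything the procedure has seen, the entries of $b$ are independent. Let $\bar b_{e,j}$ be their conditional means, which are bounded martingales started at zero. A label of arm $j$ on prompt $(e,z)$ changes only $\bar b=\bar b_{e,j}$. With $v=V(j)\prod_iz_i$, the new value is $(\bar b+\gamma v)/(1+\gamma\bar bv)$. The conditional variance of this update is

$$
\frac{\gamma^2(1-\bar b^2)^2}{1-\gamma^2\bar b^2}\le\gamma^2 .
$$

At termination we therefore have $\mathbb E_0\sum_{e,j}\bar b_{e,j}^2\le\gamma^2\,\mathbb E_0L$. The conditional mean of $\Gamma_b(Q)$ is at most

$$
\frac1{|E|}\sum_e\max_j|\bar b_{e,j}|\le\Big(\frac1{|E|}\sum_{e,j}\bar b_{e,j}^2\Big)^{1/2}.
$$

Jensen's inequality finishes the proof. ∎

Write $\mathbb E_j$ for the experiment in which column $j$ of $b$ is planted from a uniform $\theta$, and the other columns are independent and uniform.

**Lemma C.4 (A planted column is hard to detect).** *Let $r\ge5$, and suppose $t=\lfloor N^{1-4/r}/4\rfloor\ge2$. There is a set $E\subseteq[N]^r$ of size $N^2$ such that, for every procedure, every $\gamma\in(0,1/4]$ and every $j$,*

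$$
|\mathbb E_jW-\mathbb E_0W|\le4\exp(-t/2),\qquad\text{where }W=(1-\Gamma_b(Q))\,\mathbf 1\{L_j\le t/(9\gamma^2)\}.
$$

*Proof.* *Step 1: Local independence.* Draw $N^2$ elements of $[N]^r$ independently and uniformly. Consider $k\le t$ of them. The product of their planted signs has nonzero mean over $\theta$ only if, in each of the $r$ coordinates, their values can be paired into equal pairs. There are at most $k^{k/2}$ pairings, so this has probability at most $(k/N)^{rk/2}$. The union bound over all nonempty subsets of size at most $t$ is

$$
\sum_{k=1}^t\big(N^2(t/N)^{r/2}\big)^k\le\sum_{k\ge1}2^{-rk}<1 .
$$

So for some outcome the planted signs are uniform and $t$-wise independent. Its elements are distinct because $t\ge2$. Take these elements as $E$.

*Step 2: A polynomial in the bias.* Fix the prompts, the internal randomness, the other columns of $b$, and all labels other than those of arm $j$. These have the same law in both experiments and are independent of column $j$.

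Let $q=\lfloor t/(9\gamma^2)\rfloor$, and stop the procedure if it is about to label arm $j$ for the $(q+1)$st time. It is now a binary decision tree of depth at most $q$. Each node observes a fresh sign $v=V(j)\prod_iz_i$ with mean $\gamma b_{e,j}$, where $e$ is determined by the node. At each leaf, $W$ is an affine function of column $j$ with values in $[0,2]$, and it is zero at stopped leaves. For complex $\lambda$, define

$$
P_b(\lambda)=\sum_{\text{leaves}}W(\text{leaf},b)\prod_{(e,v)\text{ on its path}}\frac{1+\lambda v\,b_{e,j}}2 .
$$

Then $P_b(\gamma)$ is the conditional expectation of $W$ given $b$. The coefficient of $\lambda^i$ is a polynomial of degree at most $i+1$ in column $j$. Let $F(\lambda)$ be the average of $P_b(\lambda)$ over a planted column minus its average over a uniform column. By Step 1, $F$ has a zero of order at least $t$ at the origin.

*Step 3: The maximum principle.* We have

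$$
1\le\frac{|1+\lambda|+|1-\lambda|}2\le\sqrt{1+|\lambda|^2}.
$$

Induction on the depth of the tree gives $|P_b(\lambda)|\le2(1+|\lambda|^2)^{q/2}$. On the circle $|\lambda|=3\gamma$, it follows that $|F(\lambda)|\le4\exp(t/2)$. Applying the maximum principle to $F(\lambda)/\lambda^t$ gives

$$
|F(\gamma)|\le3^{-t}\cdot4\exp(t/2)\le4\exp(-t/2).
$$

Averaging over the fixed quantities proves the lemma. ∎

### C.3 Main Proof of Theorem 4.1

Fix an $(\alpha,\varepsilon)$-optimal procedure. In each step below we set $g=g(r,\alpha)$, $\zeta=g$ and $\gamma=\varepsilon/g$. We take $c$ small enough that $\gamma\le1/4$ and that Lemma C.1(a) applies whenever $C\ge1/c$.

*Step 1: Labeled prompts.* Take $r=1$, $A=1$ and $E=[N]$. Every $b$ is then planted, and $L$ is at most the number of labeled prompts. Lemmas C.2 and C.3 give

$$
5g\le\gamma\sqrt{\mathbb E_0L/N},\qquad\text{so}\qquad \mathbb E_0L\ge\frac{25g^4N}{\varepsilon^2}.
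$$

Some instance has at least this expected cost. Lemma C.1(a) now gives the bound on $n^\star$. If $d=\infty$, Lemma C.1(b) allows every $N$, so $L^\star\ge n^\star=\infty$.

*Step 2: An arm that is rarely labeled.* Take $r=\lceil8/\eta\rceil$ and $A=N$, and let $E$ and $t$ be as in Lemma C.4. For large $C$ we have $t\ge2$ and $4\exp(-t/2)\le g$. Put $c_0=g^2/18$. Suppose, for a contradiction, that the procedure uses at most $c_0Nt/\gamma^2$ labels in expectation on every instance.

Since $|E|=N^2$ and $t\le N$, Lemma C.3 gives $\mathbb E_0\Gamma_b(Q)\le\sqrt{c_0}\le g$. Also, some arm $j$ satisfies $\mathbb E_0L_j\le c_0t/\gamma^2$. By Markov's inequality, $\mathbb P_0\big(L_j>t/(9\gamma^2)\big)\le9c_0$.

*Step 3: Plant at that arm.* Let $W$ be as in Lemma C.4. Since $0\le1-\Gamma_b\le2$,

$$
1-\mathbb E_j\Gamma_b(Q)\ \ge\ \mathbb E_jW\ \ge\ \mathbb E_0W-g\ \ge\ 1-\mathbb E_0\Gamma_b(Q)-18c_0-g\ \ge\ 1-3g .
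$$

Thus $\mathbb E_j\Gamma_b(Q)\le3g$, which contradicts Lemma C.2. We conclude that

$$
L^\star\ge\frac{c_0Nt}{\gamma^2}=\frac{g^4Nt}{18\,\varepsilon^2}.
$$

Here $Nt$ is at least a constant, depending only on $r$, times $(C/\log C)^{2-4/r}$. Since $4/r\le\eta/2$, decreasing $c$ if necessary gives $L^\star\ge c\,C^{2-\eta}/\varepsilon^2$. ∎
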